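\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lmm}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{defi}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\bar{\varepsilon}}
\newcommand{\one}{\mathbf{1}}

\title{The Memory of Distancing: \\ Fatigue Kernels and Second Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carnehl, Fukuda, and Kos showed that, in an SIR model with myopic individuals and quadratic distancing costs, an initially growing epidemic has a single peak if distancing fatigue wears off exponentially. We allow a general memory kernel and give two exact characterizations. First, prevalence is single-peaked for all parameters and all temporary lockdowns that leave it rising if and only if the kernel is non-increasing and convex. Second, suppose there is no lockdown and distancing rises at the outset. Then prevalence is single-peaked for all parameters with basic reproduction number at most five if and only if the kernel is non-increasing. Some bound on the reproduction number is needed: for a sufficiently contagious disease, fatigue with a moving-window memory causes a second wave on its own.
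\end{abstract}

\section{Introduction}

People who have stayed home for weeks find it harder to stay home for one more. As this fatigue builds up, they accept more risk at any given prevalence, and one may suspect that this alone can revive a receding epidemic. Whether it can depends on how fatigue wears off. This paper asks which patterns of recovery rule out a second wave.

\citet{CFK22}, henceforth CFK, answer the question for one pattern. In their model, myopic individuals bear a quadratic cost of distancing, and a unit of distancing undertaken $s$ units of time ago adds $ke^{-rs}$ to today's cost coefficient. Their main result (Proposition 3) shows that an initially rising prevalence is then single-peaked. The exponential form is essential to their proof, because it reduces the whole history of distancing to one number. The proof does not cover a population in which boredom passes quickly while financial strain passes slowly, or one in which fatigue fades according to a power law.

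We keep their model and replace $ke^{-rs}$ by a general kernel $K(s)$. Our main result is that prevalence is single-peaked whenever $K$ is non-increasing and convex and prevalence rises at the outset. No other restriction on the parameters is needed. The conclusion also survives any \emph{mild} lockdown, meaning a temporary one during which, and at whose removal, prevalence is still rising. This class of kernels is the largest possible. For every other kernel and every basic reproduction number above one, there are parameters and a mild lockdown, possibly of length zero, that produce a second wave.

Without lockdowns, convexity can often be dispensed with. Suppose that the basic reproduction number is at most five and that distancing rises at the outset, as it does when the initial seed is small. Both conditions hold in CFK's baseline calibration. Then every non-increasing kernel gives a single peak, and again no other kernel does so for all such parameters.

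We then show that fatigue alone can cause a second wave even if its effect never grows with time. This happens when fatigue is the amount of distancing in a moving window and the disease is sufficiently contagious. Finally, we consider CFK's two further conclusions, that fatigue is single-peaked and that it peaks no earlier than prevalence. Both can fail for a convex kernel, while the second extends to positive, non-increasing, log-convex kernels.

\textbf{Related Literature.} The SIR model goes back to \citet{KM27}. With a constant cost of distancing, single-peakedness was established by \citet{Das20} and \citet{CFK23}. \citet{ACF21} and \citet{ACCF25} obtain related results for contact rates that depend on the current state of the epidemic. The closest work is CFK. We take from it the model, the condition that must hold when a decline in prevalence comes to a halt (their Proposition 2), and the idea of comparing the first peak with the next stationary point. The estimates that make this comparison possible when the state is an entire history are, as far as we know, new.

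Other papers obtain recurrent waves from different mechanisms. In \citet{RBR20}, fatigue is an exogenous decay of the social response. \citet{MA26} study eroding awareness in a model with births and deaths. \citet{Ando25} study oscillations when behavior responds to a distributed memory of the epidemic. In our model, individuals observe current prevalence and remember their own distancing.

Convex kernels are classical in the stability theory of Volterra equations \citep{Levin63}, which concerns convergence rather than the number of peaks. Our result on the timing of fatigue uses the positivity argument for log-convex kernels of \citet{Friedman63} and \citet{Miller68}.

\section{Model}

A unit mass of individuals consists of susceptible ($S$), infected ($I$), and recovered ($R$) individuals. The transmission and recovery rates satisfy $\beta>\gamma>0$, and infection costs $\eta>0$. Initially $I(0)=I_0\in(0,1)$ and $S(0)=S_0=1-I_0$. A susceptible individual $i$ chooses distancing $d_i(t)\in[0,1]$ and has exposure $\eps_i=1-d_i$. Her distancing cost is
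\begin{equation}\label{eq:cost}
c_i(t)=c_0+\varphi_i(t),\qquad \varphi_i(t)=(K*d_i)(t):=\int_0^tK(t-s)d_i(s)\,ds,
\end{equation}
where $c_0>0$ and $\varphi_i$ is her fatigue. Throughout, a \emph{kernel} is a right-continuous function $K:[0,\infty)\to[0,\infty)$ of bounded variation on bounded intervals. We call $(\beta,\gamma,\eta,c_0,I_0)$ the \emph{parameters}. A dot denotes the right derivative.

\subsection{Main Applications}

CFK's kernel is $ke^{-rs}$. Positive combinations of exponentials describe several sources of fatigue with different recovery rates. These, the power laws $k(1+s)^{-r}$, and the linearly fading memory $k(1-rs)^+$ are all non-increasing and convex. The moving window $k\one_{[0,1)}$ and the Gaussian $ke^{-rs^2}$ are non-increasing but not convex. The kernel $kse^{-rs}$, which describes fatigue with a delayed onset, is not monotone.

A \emph{lockdown} is a right-continuous, piecewise continuous function $\underline d:[0,\infty)\to[0,1]$ that vanishes from some time $T\ge0$ on. It requires $d_i(t)\ge\underline d(t)$. The case of no lockdown is $T=0$. A temporary reduction of the baseline cost, which is the policy in CFK, is a special case: take $\underline d$ on $[0,T)$ to be the distancing that the policy induces.

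\subsection{Equilibrium and Behavior}

At each time, a susceptible individual takes $c_i(t)$ as given and minimizes $\frac12c_i(t)d^2+\beta\eta I(t)(1-d)$ over $d\in[\underline d(t),1]$. The solution is
\begin{equation}\label{eq:br}
d_i(t)=\max\left\{\underline d(t),\ \min\left\{1,\frac{\beta\eta I(t)}{c_i(t)}\right\}\right\}.
\end{equation}
With $\eps=1-d$ denoting average exposure, the disease evolves according to
\begin{equation}\label{eq:sir}
\dot S=-\beta\eps SI,\qquad \dot I=(\beta\eps S-\gamma)I,\qquad R=1-S-I.
\end{equation}

\begin{defi}
An \emph{equilibrium} consists of continuous paths $S,I,R,(c_i)_i$ and choices $(d_i)_i$ that satisfy \eqref{eq:cost}--\eqref{eq:sir} and the initial conditions. Prevalence is \emph{single-peaked} if there is $t_1>0$ such that $\dot I>0$ on $[0,t_1)$ and $\dot I<0$ on $(t_1,\infty)$. It has a \emph{second wave} if $I(t')<\min\{I(t),I(t'')\}$ for some $t<t'<t''$.
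\end{defi}

\begin{prop}\label{prop:exist}
For every kernel and lockdown there is exactly one equilibrium, and all susceptible individuals behave alike in it. Moreover, $S,I>0$, the cost $c$ is locally Lipschitz, and $I(t)\to0$.
\end{prop}

Define the threshold levels of exposure and distancing by $\be:=\gamma/(\beta S)$ and $h:=1-\be$. Then
\begin{equation}\label{eq:h}
\dot I=\beta S(h-d)I,\qquad \dot h=-\dot{\be}=-\beta I\eps\be.
\end{equation}
Thus prevalence rises exactly when $d<h$, and $h$ falls as immunity spreads.

\begin{defi}
Given the kernel and the parameters, a lockdown is \emph{mild} if $\dot I(t)>0$ for all $t\in[0,T]$.
\end{defi}

With no lockdown, mildness is CFK's assumption $\dot I(0)>0$. In that case we will sometimes assume more, namely that distancing rises at the outset:
\begin{equation}\label{eq:seed}
\beta S_0(1-d_0)-\gamma>\frac{K(0)d_0}{c_0},\qquad\text{where } d_0:=\frac{\beta\eta I_0}{c_0}.
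\end{equation}
This implies $d_0<1$ and $\dot I(0)>0$. Given the other primitives, it holds for all small $I_0$.

\section{Fatigue Kernels and the Number of Waves}

\subsection{Sufficient Conditions for a Single Peak}

We treat two sets of assumptions side by side.
\begin{itemize}
\item[(C)] $K$ is non-increasing and convex, and the lockdown is mild.
\item[(M)] $K$ is non-increasing, there is no lockdown, $\beta/\gamma\le5$, and \eqref{eq:seed} holds.
\end{itemize}
Under either one, $\dot I$ is positive on $[0,T]$ and continuous on $[T,\infty)$. Since $I\to0$, the derivative $\dot I$ has a first zero $t_1>T$. The first lemma limits how fast distancing can fall before $t_1$. Under (M), this property of the history takes the place of convexity of the kernel.

\begin{lmm}\label{lm:slope}
Under (M), $\dot d>-\beta I\be^2$ on $[0,t_1]$.
\end{lmm}

The next two lemmas say that prevalence turns down at $t_1$ and that its decline never stops.

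\begin{lmm}\label{lm:peak}
Under (C) or (M), $\dot I<0$ on $(t_1,t')$ for some $t'>t_1$.
\end{lmm}

\begin{lmm}\label{lm:noreturn}
Under (C) or (M), $\dot I$ has no zero in $(t_1,\infty)$.
\end{lmm}

Lemma \ref{lm:noreturn} is the central step. If the decline stopped at $t_2$, the cost would have to be growing quickly at that moment. Rapid growth is possible only if little distancing has accumulated since the peak. We use this to show that the cost at $t_1$ was so much lower than at $t_2$ that $I(t_1)<I(t_2)$, which is absurd.

\subsection{Characterization of the Kernels}

To construct second waves, consider an epidemic that is fast relative to the kernel and starts from a very small seed. Individuals distance at the mandated level during a lockdown. After it is lifted they hardly distance for a period of length $\Delta$, until prevalence becomes noticeable, and from then on they distance at about the threshold level. The function $\Phi$ below is the growth of fatigue in this last phase.

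\begin{lmm}\label{lm:waves}
Fix a kernel $K$ and $\mathcal R>1$, and let $h_*=1-1/\mathcal R$. For $T\ge0$, $\Delta>0$, and $d_L\in[0,h_*)$, put
\[
\Phi(u)=h_*K(u)-d_L\big[K(u+\Delta)-K(u+\Delta+T)\big].
\]
Suppose $\max\{0,\Phi(u')\}<\Phi(u'')$ for some $0\le u'<u''$. Then there are parameters with $\beta/\gamma=\mathcal R$ for which the lockdown $d_L\one_{[0,T)}$ is mild and prevalence has a second wave. If $T=0$, the parameters can be chosen to satisfy \eqref{eq:seed}.
\end{lmm}

We can now state the main result.

\begin{prop}\label{prop:convex}
For a kernel $K$, the following are equivalent.
\begin{enumerate}
\item $K$ is non-increasing and convex.
\item Prevalence is single-peaked for all parameters and every mild lockdown, including the case of no lockdown and $\dot I(0)>0$.
\end{enumerate}
If the first statement fails, then for every $\mathcal R>1$ a second wave occurs for some parameters with $\beta/\gamma=\mathcal R$ and some mild lockdown of the form $d_L\one_{[0,T)}$, $T\ge0$.
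\end{prop}

CFK's result on prevalence is the special case $K(s)=ke^{-rs}$ with no lockdown. To see why convexity matters, note that $-K'(s)$ is the rate at which fatigue of age $s$ is released. A past spell of low distancing leaves little to release and therefore speeds up the current growth of fatigue. If $K$ is convex, this effect can only weaken as the spell recedes. Otherwise it can strengthen after the peak and restart the epidemic.

\begin{prop}\label{prop:monotone}
For a kernel $K$, the following are equivalent.
\begin{enumerate}
\item $K$ is non-increasing.
\item With no lockdown, prevalence is single-peaked for all parameters that satisfy $\beta/\gamma\le5$ and \eqref{eq:seed}.
\end{enumerate}
If the first statement fails, then for every $\mathcal R>1$ a second wave occurs with no lockdown for some parameters that satisfy $\beta/\gamma=\mathcal R$ and \eqref{eq:seed}.
\end{prop}

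We do not claim that five is the best constant. The next example shows that some bound is necessary.

\begin{example}\label{ex:window}
Let $K=k\one_{[0,1)}$, $k=c_0=0.49$, $\gamma=0.01$, and $\eta=1/\beta$. Fix any $I_0\in(0,0.49)$, and suppose there is no lockdown. For all sufficiently large $\beta$, condition \eqref{eq:seed} holds and prevalence has a second wave.
\end{example}

The second waves in Lemma \ref{lm:waves} and Example \ref{ex:window} are obtained by limit arguments, and the dips that precede them are small relative to prevalence. They mark the boundary of the single-peak property and are not quantitative predictions.

\section{The Path of Distancing Fatigue}

For the exponential kernel, CFK also prove that fatigue has a single peak and that this peak does not precede the peak of prevalence. Neither statement holds for all the kernels in Proposition \ref{prop:convex}.

\begin{example}\label{ex:triangle}
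Let $K(s)=(1-s)^+$, $c_0=1$, $I_0=0.001$, $\gamma=\beta/2$, and $\eta=1/\beta$, with no lockdown. For all sufficiently small $\beta$, fatigue rises, falls, and rises again before prevalence peaks.
\end{example}

The order of the peaks is restored if the proportional rate of recovery does not increase with the age of fatigue. This covers mixtures of exponentials and power laws.

\begin{prop}\label{prop:timing}
Suppose $K$ is positive, non-increasing, and log-convex, there is no lockdown, and $\dot I(0)>0$. Then $\dot\varphi>0$ on $[0,t_1]$. In particular, any peak of fatigue comes strictly after the peak of prevalence.
\end{prop}

\section{Conclusion}

In CFK's model, the absence of a second wave does not hinge on exponential recovery from fatigue. It holds for all parameters and mild lockdowns exactly when the kernel is non-increasing and convex. With no lockdown, a small seed, and $\beta/\gamma\le5$, monotonicity is enough. For very contagious diseases it is not.

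Our results concern identical myopic individuals with quadratic costs. We leave open the best bound on $\beta/\gamma$ in Proposition \ref{prop:monotone}, whether \eqref{eq:seed} can be weakened there to $\dot I(0)>0$, and whether fatigue can have more than one peak under the assumptions of Proposition \ref{prop:timing}.

\begin{thebibliography}{99}
\bibitem[Alutto et al.(2025)]{ACCF25} Alutto, M., L. Cianfanelli, G. Como, and F. Fagnani (2025): ``Network Behavioral-Feedback SIR Epidemic Model,'' arXiv:2507.03852.
\bibitem[Alutto et al.(2021)]{ACF21} Alutto, M., G. Como, and F. Fagnani (2021): ``On SIR Epidemic Models with Feedback-Controlled Interactions and Network Effects,'' arXiv:2105.01538.
\bibitem[And\`o et al.(2025)]{Ando25} And\`o, A., S. De Reggi, F. Scarabel, R. Vermiglio, and J. Wu (2025): ``Behavior-Induced Oscillations in Epidemic Outbreaks with Distributed Memory: Beyond the Linear Chain Trick Using Numerical Methods,'' arXiv:2511.21199.
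\bibitem[Carnehl, Fukuda, and Kos(2022)]{CFK22} Carnehl, C., S. Fukuda, and N. Kos (2022): ``Time-varying Cost of Distancing: Distancing Fatigue and Lockdowns,'' arXiv:2206.03847. Numbering follows the version of September 2023.
\bibitem[Carnehl, Fukuda, and Kos(2023)]{CFK23} Carnehl, C., S. Fukuda, and N. Kos (2023): ``Epidemics with Behavior,'' \emph{Journal of Economic Theory}, 207; arXiv:2103.00591.
\bibitem[Dasaratha(2020)]{Das20} Dasaratha, K. (2020): ``Virus Dynamics with Behavioral Responses,'' arXiv:2004.14533.
\bibitem[Friedman(1963)]{Friedman63} Friedman, A. (1963): ``On Integral Equations of Volterra Type,'' \emph{Journal d'Analyse Math\'ematique}, 11, 381--413.
\bibitem[Kermack and McKendrick(1927)]{KM27} Kermack, W. O. and A. G. McKendrick (1927): ``A Contribution to the Mathematical Theory of Epidemics,'' \emph{Proceedings of the Royal Society A}, 115, 700--721.
\bibitem[Levin(1963)]{Levin63} Levin, J. J. (1963): ``The Asymptotic Behavior of the Solution of a Volterra Equation,'' \emph{Proceedings of the American Mathematical Society}, 14, 534--541.
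\bibitem[Miller(1968)]{Miller68} Miller, R. K. (1968): ``On Volterra Integral Equations with Nonnegative Integrable Resolvents,'' \emph{Journal of Mathematical Analysis and Applications}, 22, 319--340.
\bibitem[Mohammed and Alsammani(2026)]{MA26} Mohammed, M. and A. Alsammani (2026): ``Long-term Coexistence of Epidemics and Risk Awareness: Impacts of Adaptive Human Response and Fatigue,'' arXiv:2607.18301.
\bibitem[Rypdal et al.(2020)]{RBR20} Rypdal, K., F. M. Bianchi, and M. Rypdal (2020): ``Intervention Fatigue Is the Primary Cause of Strong Secondary Waves in the COVID-19 Pandemic,'' arXiv:2011.12053.
\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[\bf Proof of Proposition \ref{prop:exist}]
The right side of \eqref{eq:br} is Lipschitz in $(I,\varphi_i)\in[0,1]\times[0,\infty)$, uniformly in $t$. Given $I$, every $\varphi_i$ solves the same Volterra equation with a locally bounded kernel, so all $\varphi_i$ coincide by Gronwall's inequality. In integral form, \eqref{eq:cost}--\eqref{eq:sir} are then a Volterra system for $(S,I,\varphi)$. Project the arguments of its integrands onto $[0,1]^2\times[0,\infty)$. Picard iteration gives a unique global solution. It satisfies $S,I>0$, $S+I\le1$, and $\varphi\ge0$, so the projection is inactive. Since $0\le d\le1$, the function $\varphi$ is Lipschitz on $[0,t]$ with constant at most $K(0)$ plus the variation of $K$ on $[0,t]$. Finally, $I$ is Lipschitz and $\gamma\int_0^\infty I\le1$, so $I\to0$.
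\end{proof}

\paragraph{Conventions.} For $t<0$, set $d=I=0$, $S=S_0$, and $c=c_0$. Under (C) or (M), on $(-\infty,t_1]$,
\begin{equation}\label{eq:past}
I\text{ is non-decreasing},\qquad d\le h<1,\qquad \beta\eta I\le cd.
\end{equation}
A non-increasing kernel can be written as $K(s)=\mu((s,\infty])$ for a finite measure $\mu$ on $(0,\infty]$. Then $\varphi(t)=\int\mu(dv)\int_{t-v}^td(s)\,ds$. By dominated convergence $c$ has one-sided derivatives everywhere, and
\[
\dot c(t)=\int[d(t)-d(t-v)]\,\mu(dv)
\]
is right-continuous. If $K$ is also convex, $\mu$ has a non-increasing density on $(0,\infty)$. In that case $\dot c$ is continuous on $(T,\infty)$, and there is a measure $\nu$ with $\int\theta\,\nu(d\theta)<\infty$ such that, for bounded measurable $B$,
\begin{equation}\label{eq:nu}
\int_{(0,\infty)}B\,d\mu=\int_{(0,\infty)}\nu(d\theta)\int_0^\theta B(v)\,dv.
\end{equation}
Near any $t>T$ with $d(t)<1$ we have $d=\beta\eta I/c$. There, by \eqref{eq:h}, the gap $z:=h-d=\eps-\be$ satisfies
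\begin{equation}\label{eq:z}
\dot z=-\beta(I\be+Sd)z+\frac dcF,\qquad F:=\dot c-\frac{c^2\be^2}{\eta}.
\end{equation}
The same identity holds for left derivatives. The sign of $F$ at a zero of $z$ is the criterion in CFK's Proposition 2.

\begin{proof}[\bf Proof of Lemma \ref{lm:slope}]
Work on $[0,t_1]$, where $d=\beta\eta I/c$ is Lipschitz. Put
\[
g=\dot I/I\ge0,\qquad Q=c\be^2/\eta,\qquad M=\beta I\be^2=dQ,\qquad W=c(g+Q)-\dot c.
\]
Then $w:=\dot d+M=Wd/c$, so we must show $W>0$. Condition \eqref{eq:seed} says $\dot d(0)>0$, so $W(0)>0$. Since $\dot c=d_0K+K*\dot d$,
\begin{equation}\label{eq:W}
W=c(g+Q)-K*w+[K*M-d_0K].
\end{equation}
The bracket is non-decreasing, because $M\ge0$ is non-decreasing and $K\ge0$ is non-increasing. The other two terms are Lipschitz. Almost everywhere,
\[
\frac{d}{dt}(K*w)=K(0)w-\int_{(0,t]}w(t-v)\,\mu(dv),
\]
and $\dot g=-\beta S(\dot d+\beta I\eps^2)=-\beta Sw-\beta Ig(\eps+\be)$. Using also $\dot c=c(g+Q)-W$ and \eqref{eq:h}, we obtain
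\[
\frac{d}{dt}\big[c(g+Q)\big]=c\Gamma-(\beta Sd+g+2Q)W,
\]
where $\Gamma=(g+Q)(g+2Q)+\beta I\,[2Q\eps-g(\eps+\be)]$.

Let $N=d\eps/\be^2$. Since $\be\ge1/5$ and $d\le1-\be$, we have $N\le25/4$ and $d/\be\le4$. Substituting $\beta I=dQ/\be^2$ gives
\[
\Gamma=g^2+(3-N-d/\be)gQ+2(1+N)Q^2\ge g^2-(1+N)gQ+2(1+N)Q^2\ge0,
\]
because $1+N<8$.

Suppose $W\le0$ somewhere on $[0,t_1]$. By right-continuity there is a first such time $t'>0$. On $[0,t')$ we have $w>0$. Hence, with $\rho=\beta Sd+g+2Q+K(0)d/c$, equation \eqref{eq:W} shows that $W(t)\exp(\int_0^t\rho)$ is non-decreasing on $[0,t']$. Thus $W(t')>0$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lm:peak}]
By \eqref{eq:z} and $z(t_1)=0$, it suffices to show that $F<0$ on an interval $(t_1,t')$. Under (M), $F(t_1)=-W(t_1)<0$ by the previous proof, and $F$ is right-continuous.

Under (C), $F$ is continuous near $t_1$, and $F(t_1)\le0$ because $z>0$ before $t_1$. Only the case $F(t_1)=0$ needs an argument. In that case $\dot c>0$ and $\dot d=\dot h=-\beta I\be^2$ at $t_1$. By \eqref{eq:nu},
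\[
\dot c(t)=K(\infty)d(t)+\int\psi_\theta(t)\,\nu(d\theta),\qquad \psi_\theta(t):=\int_0^\theta[d(t)-d(t-v)]\,dv.
\]
In what follows, functions without an argument are evaluated at $t_1$. By \eqref{eq:h} and \eqref{eq:past},
\[
\eps(t_1-\theta)\ge\be(t_1-\theta)\ge\be-\beta I\be\int_{t_1-\theta}^{t_1}\eps(s)\,ds=\be-\beta I\be(\theta\be+\psi_\theta).
\]
Hence $\dot\psi_\theta=-\theta\beta I\be^2+\be-\eps(t_1-\theta)\le\beta I\be\psi_\theta$. Since $d$ is bounded, and Lipschitz near $t_1$, the difference quotients of $\psi_\theta$ at $t_1$ are bounded by a constant times $\theta$. Dominated convergence gives $\ddot c\le\beta I\be\,\dot c$. Therefore
\[
\dot F\le\beta I\be\,\dot c-2\dot c\,(\dot c/c+\beta I\be)<0.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lm:noreturn}]
Suppose not. By Lemma \ref{lm:peak}, there is a first zero $t_2>t_1$, and $z<0$ on $(t_1,t_2)$. A subscript $2$ denotes the value at $t_2$. We have $d_2=h_2\in(0,1)$, and the left derivative of $z$ at $t_2$ is non-negative. Let $\sigma$ be the left derivative of $\log c$ at $t_2$. By \eqref{eq:z}, $\sigma\ge c_2\be_2^2/\eta>0$.

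\medskip\noindent\emph{Step 1: Normalization.} Measure time backward by $t=t_2-u/\sigma$, $u\ge0$, and let $\delta=\sigma(t_2-t_1)$. Define functions of $u$ by
\[
x=\frac d{h_2},\quad y=\frac h{h_2},\quad \xi=\frac{\eps}{\be_2},\quad f=\frac{\be}{\be_2},\quad A=\frac I{I_2},\quad C=\frac c{c_2},
\]
taking at jumps the version that is right-continuous in $u$. All six equal $1$ at $u=0$. With $p=h_2/\be_2>0$ and $q=c_2\be_2^2/(\eta\sigma)\in(0,1]$, equation \eqref{eq:h} gives
\begin{equation}\label{eq:scaled}
\xi=1-p(x-1)\in[0,1+p],\qquad f=1-p(y-1)\in(0,1],\qquad y'=qA\xi f.
\end{equation}
On $[0,\delta]$, $A$ is non-decreasing and $x\ge y\ge1$. On $[\delta,\infty)$, by \eqref{eq:past}, $A$ is non-increasing, $x\le y$, and $A\le Cx$. Write $y_1=y(\delta)$ and $C_1=C(\delta)$. Then $x(\delta)=y_1>1$ and
\[
m:=\max A=A(\delta)=C_1y_1>1.
\]
Under (M), Lemma \ref{lm:slope} gives in addition
\begin{equation}\label{eq:slope}
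x(v+u)-x(v)\le\int_v^{v+u}qAf^2\qquad(v\ge\delta,\ u\ge0).
\end{equation}
The jump of $x$ that corresponds to $t=0$ is downward, so it respects this inequality.

From now on, $\mu$ and $\nu$ are the measures of the rescaled kernel $h_2K(v/\sigma)/(\sigma c_2)$. Let $P(u)=\int_0^ux$, and note that $x(\infty)=0$ and $P(\infty)<\infty$. Then
\[
C(u)=c_0/c_2+\int[P(u+v)-P(u)]\,\mu(dv).
\]
Since $C(0)=1$ and $C'(0+)=-1$,
\begin{equation}\label{eq:norm}
\int P\,d\mu<1,\qquad\int(1-x)\,d\mu=1.
\end{equation}
Consequently, for any $\tau,\ell\ge0$,
\begin{equation}\label{eq:B}
C(\tau)=1-\ell+\int B\,d\mu,\qquad B(v):=P(\tau+v)-P(\tau)-P(v)+\ell(1-x(v)).
\end{equation}
We will always take $\ell\le P(\tau)$. Then $B(\infty)\le0$, so the mass of $\mu$ at infinity can be ignored in upper bounds.

Let $\bar u=\inf\{u>\delta:x(u)\le1\}\in(\delta,\infty)$. Then $x\ge1$ on $[0,\bar u)$ and $x(\bar u)\le1$. For $0<\tau\le\bar u$, put
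\[
\kappa_\tau=\mu([\tau,\infty]),\qquad\alpha_\tau=\int_{(0,\tau)}v\,\mu(dv).
\]
The second part of \eqref{eq:norm} gives $\kappa_\tau\ge1$, and the first gives $\alpha_\tau+\kappa_\tau P(\tau)<1$. Thus
\begin{equation}\label{eq:short}
\tau\le P(\tau)\le\kappa_\tau P(\tau)<1-\alpha_\tau.
\end{equation}
Under (C), \eqref{eq:nu} gives $\alpha_\tau=\frac12\int\min(\theta,\tau)^2\,\nu(d\theta)$ and $\kappa_\tau\ge\int(\theta-\tau)^+\,\nu(d\theta)$.

Finally, let $D=P(\delta)$. On $[0,\bar u)$ we have $\xi\le1$, so $0\le y'\le A\le m$. Hence $\delta\ge(y_1-1)/m$ and
\[
D\ge\delta+\int_0^\delta(y-1)\frac{y'}m=\delta+\frac{(y_1-1)^2}{2m}\ge\frac{y_1^2-1}{2m}.
\]
Substituting $m=C_1y_1$ yields
\begin{equation}\label{eq:y1}
y_1\le C_1D+\sqrt{1+C_1^2D^2},\qquad
\delta y_1\le Dy_1-\frac{(y_1-1)^2}{2C_1}\le D\left(1+\frac{C_1D}2\right).
\end{equation}

\medskip\noindent\emph{Step 2: $C_1D<3/4$.} Suppose not. Let $\lambda=C(\tau)$ be the maximum of $C$ on $[\delta,\bar u]$. Put $\ell=P(\tau)<1$, $\bar P=P(\bar u)$, $\alpha=\alpha_{\bar u}$, and $\kappa=\kappa_{\bar u}$. Then
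\[
s:=\lambda\ell\ge C_1D\ge\tfrac34,\qquad U:=\lambda\bar P+\sqrt{1+s^2}-1\ge1.
\]
On $[\delta,\bar u)$ we have $y'\le A\le\lambda x$, so \eqref{eq:y1} gives $y(\bar u)\le y_1+\lambda(\bar P-D)\le1+U$. For $u\ge\bar u$ we have $A(u)\le A(\bar u)\le C(\bar u)\le\lambda$. Moreover, wherever $y\ge2$, \eqref{eq:scaled} gives $\xi f\le(1+p)(1-p)\le1$. Since $1+U\ge2$, it follows that
\begin{equation}\label{eq:xU}
x(u)-1\le y(u)-1\le U+\lambda(u-\bar u)^+\qquad(u\ge\delta).
\end{equation}
With the present $\tau$ and $\ell$, $B(v)=\int_0^\tau[x(u+v)-x(u)x(v)]\,du$. We claim that
\begin{equation}\label{eq:crude}
\int B\,d\mu\le\alpha U+\lambda\left(\frac{\kappa\tau^2}2+\frac{\alpha\tau}3\right).
\end{equation}

Under (C), fix $\theta>0$ and let $n=\min(\theta,\tau)$ and $V=\max(\theta,\tau)$. The integrand of $B$ is symmetric in $(u,v)$, and $x\ge1$ on $[0,n)$. Hence, by \eqref{eq:xU},
\begin{align*}
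\int_0^\theta B&=\int_0^n[P(V+v)-P(v)-x(v)P(V)]\,dv\le\int_0^n\!\!\int_0^v[x(V+u)-1]\,du\,dv\\
&\le U\frac{n^2}2+\lambda\left((\theta-\bar u)^+\frac{n^2}2+\frac{n^3}6\right).
\end{align*}
Integration against $\nu$ gives \eqref{eq:crude}.

Under (M), for $v\ge\bar u$, inequality \eqref{eq:slope} and $P(\tau)\ge\tau$ give
\[
B(v)\le\int_0^\tau[x(v+u)-x(v)]\,du\le\lambda\tau^2/2.
\]
For $v<\bar u$, we have $B(v)\le\int_0^v[x(\tau+u)-1]\,du\le Uv$. Here we used \eqref{eq:xU} on $[\delta,\bar u]$, and the bound $x-1\le\lambda\bar u\le U$ on $[\bar u,2\bar u]$, which follows from \eqref{eq:slope}. This again gives \eqref{eq:crude}.

By \eqref{eq:short}, the parenthesis in \eqref{eq:crude} is at most $\tau/2\le\ell/2$. So \eqref{eq:B} gives $\lambda\le1-\ell+\alpha U+\lambda\ell/2$. Also $\alpha\bar P\le1/4$ by \eqref{eq:short}, and $\sqrt{1+s^2}\le s+1/2$ because $s\ge3/4$. Therefore
\[
\alpha\ell U\le\alpha\bar P\left(s+\sqrt{1+s^2}-1\right)\le\frac s2-\frac18.
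\]
Multiplying the bound on $\lambda$ by $\ell$ gives $s\le\ell(1-\ell)+s\ell/2+s/2-1/8$. It follows that
\[
\frac18\le(1-\ell)\left(\ell-\frac s2\right)\le(1-\ell)\left(\ell-\frac38\right)\le\frac{25}{256},
\]
which is false.

\medskip\noindent\emph{Step 3: There is $\ell\in(0,\delta]$ such that}
\begin{equation}\label{eq:sharp}
y_1\le1+m\ell,\qquad C_1\le1-\ell+(m-1)\omega,\qquad\text{where }\ \omega:=\tfrac12\kappa_\delta\delta^2+\tfrac43\alpha_\delta\delta.
\end{equation}
We use \eqref{eq:B} with $\tau=\delta$ and a new choice of $\ell$. Let $E(u)=\int_0^u\xi$, $a=pq$, and $b=pqm$, so that $0<b-a\le p(m-1)$. It suffices to prove the first inequality in \eqref{eq:sharp} and $p\int B\,d\mu\le(b-a)\omega$. For finite $v$,
\begin{equation}\label{eq:pB}
pB(v)=E(\delta)+E(v)-E(\delta+v)+\ell(\xi(v)-1).
\end{equation}
By \eqref{eq:scaled}, $f'=-aA\xi f$. Hence
\begin{equation}\label{eq:xi}
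\xi\le f\le e^{-aE}\ \text{ on }[0,\delta],\qquad \xi\ge f\ge e^{-bE}\ \text{ on }[\delta,\infty).
\end{equation}
Integrating the first part gives
\begin{equation}\label{eq:Ea}
E(u)\le a^{-1}\log(1+au)\qquad(0\le u\le\delta).
\end{equation}

\emph{Case (C).} Let $L(u)=b^{-1}\log(1+bu)$ and $\ell=L(\delta)$. On $[0,\delta]$ we have $f'\ge-bf^2$, so $f(\delta)\ge1/(1+b\delta)$. Thus $p(y_1-1)\le b\delta/(1+b\delta)\le b\ell$, which gives $y_1\le1+m\ell$.

For $V\ge\delta$, the second part of \eqref{eq:xi} gives $e^{bE(V+v)}\ge e^{bE(V)}+bv$. Dividing by $1+bv$ and using concavity of the logarithm,
\begin{equation}\label{eq:EV}
E(V+v)\ge L(v)+L'(v)E(V).
\end{equation}
Let $G=E-L$. By \eqref{eq:Ea}, for $0\le u\le\delta$,
\begin{equation}\label{eq:G}
G(u)\le\int_0^u\frac{(b-a)v}{(1+av)(1+bv)}\,dv\le(b-a)\frac{u-L(u)}b\le(b-a)\frac{u^2}2.
\end{equation}
Fix $\theta>0$ and let $n=\min(\theta,\delta)$ and $V=\max(\theta,\delta)$. We have $\int_0^\theta[E(\delta+v)-E(v)]\,dv=\int_0^n[E(V+v)-E(v)]\,dv$, since both sides integrate $\xi(u+v)$ over a rectangle with sides $\theta$ and $\delta$. So \eqref{eq:pB} and \eqref{eq:EV} give
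\[
p\int_0^\theta B\le\theta G(\delta)+\ell E(\theta)-L(n)E(V)+\int_0^nG.
\]
If $\theta\ge\delta$, the right side equals
\[
\theta G(\delta)+\int_0^\delta G\le(b-a)\left[(\theta-\delta)\frac{\delta^2}2+\frac{4\delta}3\cdot\frac{\delta^2}2\right].
\]
If $\theta<\delta$, it equals $(\theta-L(\theta))G(\delta)+\ell G(\theta)+\int_0^\theta G$. By \eqref{eq:G} and $0\le\theta-L(\theta)\le b\theta^2/2$, this is at most
\[
(b-a)\left[(\delta-\ell)\frac{\theta^2}2+\ell\frac{\theta^2}2+\frac{\theta^3}6\right]\le(b-a)\frac{4\delta}3\cdot\frac{\theta^2}2.
\]
Integration against $\nu$ gives $p\int B\,d\mu\le(b-a)\omega$.

\emph{Case (M).} Let $\ell=E(\delta)\in(0,\delta]$. Since $y'\le m\xi$, we have $y_1\le1+m\ell$. Now $pB(v)=\ell\xi(v)-\int_0^\delta\xi(v+u)\,du$.

Let $v\ge\delta$. We have $f(v)\le\xi(v)$ and $f(v)\le f(\delta)\le e^{-a\ell}$. So \eqref{eq:slope} gives
\[
\xi(v+u)\ge\xi(v)-bf(v)^2u\ge\xi(v)(1-ae^{-a\ell}u)-(b-a)u.
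\]
Integrate over $0\le u\le(e^{a\ell}-1)/a$, which is a subinterval of $[0,\delta]$ by \eqref{eq:Ea}. Since $\xi\ge0$,
\[
\int_0^\delta\xi(v+u)\,du\ge\xi(v)\frac{\sinh(a\ell)}a-(b-a)\frac{\delta^2}2.
\]
As $\sinh(a\ell)\ge a\ell$, we get $pB(v)\le(b-a)\delta^2/2$.

Let $v<\delta$, and put $X=E(v)\le\min(v,\ell)$ and $Z=E(\delta+v)-\ell$. By \eqref{eq:pB} and \eqref{eq:xi},
\[
pB(v)\le X-Z-\ell(1-e^{-aX}).
\]
If $Z\ge X$, this is non-positive. Suppose $Z<X$. Since $f$ is constant wherever $E$ is, we can write $1/f=\chi\circ E$. The slope of $\log\chi$ is at most $b$ everywhere and at least $a$ on $[0,\ell]$. By \eqref{eq:xi},
\[
\int_0^X\chi=\int_0^v\frac\xi f\le v\le\int_\delta^{\delta+v}\frac\xi f=\int_\ell^{\ell+Z}\chi\le e^{b\ell}\int_0^Z\chi.
\]
Because $\chi(w)e^{-aw}$ is non-decreasing on $[0,X]$, the ratio $\int_0^Z\chi/\int_0^X\chi$ is at most $(e^{aZ}-1)/(e^{aX}-1)$. Hence $e^{aZ}\ge1+e^{-b\ell}(e^{aX}-1)$. By concavity of the logarithm,
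\[
a(Z-X)\ge\log\big(e^{-aX}+(1-e^{-aX})e^{-b\ell}\big)\ge-b\ell(1-e^{-aX}).
\]
Therefore $pB(v)\le(b/a-1)\ell(1-e^{-aX})\le(b-a)\delta v$. Integrating the two bounds against $\mu$ gives $p\int B\,d\mu\le(b-a)\omega$.

\medskip\noindent\emph{Step 4: The contradiction.} By \eqref{eq:short}, $\kappa_\delta\delta\le1-\alpha_\delta$ and $\alpha_\delta\le1-D$. So $\omega\le\delta(\frac43-\frac56D)$. By \eqref{eq:y1} and Step 2,
\[
\omega y_1\le D\left(\frac43-\frac56D\right)\left(1+\frac{C_1D}2\right)\le\frac8{15}\cdot\frac{11}8<\frac34.
\]
Since $0<\ell\le\delta<1$ and $\ell(1-\ell)\le1/4$, the inequalities \eqref{eq:sharp} now give
\[
m=C_1y_1\le(1+m\ell)(1-\ell)+(m-1)\omega y_1=1-\ell^2+(m-1)\big[\ell(1-\ell)+\omega y_1\big]<m.
\]
This contradiction proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lm:waves}]
Let $T'=T+\Delta$, $d^*=d_L\one_{[0,T)}+h_*\one_{[T',\infty)}$, and $\varphi^*=K*d^*$. Then $\dot\varphi^*(T'+u)=\Phi(u)$ for $u\ge0$. Choose $\rho>0$ with $\Phi(u')<\rho<\Phi(u'')$, and put $\Psi(t)=\varphi^*(t)-\rho t$. Since $\Phi$ is right-continuous, there are $T'<s_1<s_2<s_3<s_4$ with $\Psi(s_1)>\Psi(s_2)$ and $\Psi(s_3)<\Psi(s_4)$.

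Write $J=\beta\eta I$. For large $n$, choose the parameters so that
\[
c_0=n,\quad\beta=n^2,\quad\gamma=\frac{n^2}{\mathcal R},\quad\eta=\frac{n^2}{\rho\mathcal R^2},\quad J(0)=e^{-n^2(h_*T'-d_LT)}.
\]
All bounds below are on $[0,s_4]$. There $c=n+O(1)$ and $\dot c=O(1)$. Since $h\le h_*$ and $J$ decreases whenever $J>ch$, we have $J\le nh_*+O(1)<c$. Hence $\dot S=-\eps SJ/\eta=O(1/n)$. It follows that $S=1+O(1/n)$, $h=h_*+O(1/n)$, $\dot h=O(1/n)$, and $\frac d{dt}(ch)=O(1)$.

Until $J$ first reaches $1$, we have $d=d_L\one_{[0,T)}+O(1/n)$, and \eqref{eq:h} gives
\[
n^{-2}\log J(t)=h_*(t-T')+d_L(T-t)^++O(1/n).
\]
The main term is strictly increasing and vanishes at $T'$. So $J$ first reaches $1$ at a time that tends to $T'>T$. In particular $d<h$ on $[0,T]$ for large $n$, and the lockdown is mild. If $T=0$, \eqref{eq:seed} holds for large $n$ because $d_0\to0$ and $S_0\to1$.

After time $T$, we have $\dot J/J\ge n^2h_*/4$ whenever $J\le nh_*/2$. So $J$ reaches $nh_*/2$ at a time $\tau_n\to T'$ and does not fall below that level again. From $\tau_n$ on,
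\[
\dot J=\beta Sd\,(ch-J),\qquad\beta Sd\ge n^2h_*/4.
\]
Therefore $|ch-J|\le O(n)e^{-n^2h_*(t-\tau_n)/4}+O(n^{-2})$, which tends to zero for each $t>T'$. Thus $d\to d^*$ almost everywhere and $\varphi\to\varphi^*$. Moreover, $n\dot h=-n\eps\be J/\eta\to-\rho h_*$ boundedly on $(T',s_4]$. For $s,t\in(T',s_4]$ we conclude that
\[
J(t)-J(s)=n[h(t)-h(s)]+h_*[\varphi(t)-\varphi(s)]+o(1)\to h_*[\Psi(t)-\Psi(s)].
\]
So $I(s_1)>I(s_2)$ and $I(s_3)<I(s_4)$ for large $n$, and prevalence has a second wave.
\end{proof}

\begin{proof}[\bf Proof of Propositions \ref{prop:convex} and \ref{prop:monotone}]
In both propositions, the first statement implies the second by Lemmas \ref{lm:peak} and \ref{lm:noreturn}. It remains to construct the second waves.

Suppose $K(u')<K(u'')$ for some $u'<u''$. Then Lemma \ref{lm:waves} applies with $T=0$, since $\Phi=h_*K$. This completes Proposition \ref{prop:monotone} and covers these kernels in Proposition \ref{prop:convex}.

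Suppose $K$ is non-increasing but not convex. A monotone, right-continuous, midpoint-convex function on $[0,\infty)$ is convex. Hence there are $u'\ge0$ and $\Delta>0$ such that, with $u''=u'+\Delta$,
\[
0\le K(u')-K(u'+\Delta)<K(u'')-K(u''+\Delta).
\]
As $d_L\uparrow h_*$ and $T\to\infty$, $\Phi(u)$ tends to $h_*[K(u)-K(u+\Delta)+K(\infty)]$. So Lemma \ref{lm:waves} applies for some $d_L<h_*$ and some finite $T$.
\end{proof}

\begin{proof}[\bf Proof of the claim in Example \ref{ex:window}]
Here $d_0=I_0/k<1$ does not depend on $\beta$, so \eqref{eq:seed} holds for large $\beta$. We have $\dot c(t)=k[d(t)-d(t-1)]$ and $c\ge k$, so $-\eps\le\dot c/c\le1$. As long as $d<1$,
\begin{equation}\label{eq:relax}
\dot\eps=d\,(\dot c/c+\gamma-\beta S\eps).
\end{equation}
The right side is positive for small $\eps$. So $\eps>0$ and $I=cd$ at all times. On $[0,2]$,
\[
I\le c\le c^*(t):=k(1+\min(t,1)),\qquad S\ge S^*(t):=1-c^*(t)-\gamma\int_0^tc^*\ge S^*(2)=0.00285.
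\]
For large $\beta$, \eqref{eq:relax} is negative whenever $\eps=\eps(0)$, so $d\ge d_0$ on $[0,2]$. Then $u:=\beta\eps$ satisfies
\[
\dot u=\beta d\,(\dot c/c+\gamma-Su),\qquad u(t)\le\frac{1+\gamma}{S^*(2)}+\beta e^{-\beta d_0S^*(2)t}.
\]
As $\beta\to\infty$, $u$ therefore stays bounded on compact subsets of $(0,2]$. Consequently $(c,\dot c,S)\to(c^*,\dot c^*,S^*)$ uniformly on compact subsets of $(0,1)\cup(1,2]$. The relaxation rate $\beta dS$ tends to infinity, so on those sets $u\to u^*:=(\dot c^*/c^*+\gamma)/S^*$. For $t\in(1,2)$, dominated convergence gives
\[
\beta(I(t)-2k)=-k\int_{t-1}^tu-c(t)u(t)\ \to\ \Psi(t):=-k\int_{t-1}^tu^*-2ku^*(t).
\]
On $(1,2)$ we have $\dot u^*=2k(u^*)^2$, so $\dot\Psi(t)/k=u^*(t-1)-u^*(t)-4ku^*(t)^2$. Direct evaluation gives
\[
u^*(\tfrac12)=\frac{2/3+0.01}{0.2619375}<2.6,\qquad u^*(\tfrac32)=\frac{0.01}{0.00775}>1.29,
\]
\[
u^*(1-)=\frac{0.51}{0.01265}>40,\qquad u^*(2)=\frac{0.01}{0.00285}<3.6.
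\]
Hence $\dot\Psi(3/2)<0<\dot\Psi(2-)$. So $\Psi$ strictly decreases on one subinterval of $(1,2)$ and strictly increases on a later one. Comparing $I$ at their endpoints gives a second wave for all large $\beta$.
\end{proof}

\begin{proof}[\bf Proof of the claim in Example \ref{ex:triangle}]
Here $d=I/c$ and $1\le c\le3/2$. As $\beta\to0$, $I\to I_0$ uniformly on $[0,1]$. By Gronwall's inequality, $c$ converges uniformly there to the solution of $c^*=1+K*(I_0/c^*)$. This solution satisfies
\[
\dot c^*=I_0K-K*\big(I_0\dot c^*/(c^*)^2\big),\qquad\dot c^*(0)>0.
\]
If $\dot c^*\ge0$ on $[0,1]$, then $K(1)=0$ gives $\dot c^*(1)<0$, a contradiction. So for small $\beta$, fatigue, which starts at zero, rises and then falls within $[0,1]$.

While $S\ge0.9$, we have $d\le I\le0.1$ and $\eps S\ge0.81$, so $\dot I\ge-\dot S/3>0$. Thus $S$ reaches $0.9$ at some $t'<t_1$, and $I(t')\ge1/30$. For $\beta\le1$, prevalence at most doubles in one unit of time. Hence $t'>1$, $\varphi\le0.001$ on $[0,1]$, and $\varphi(t')\ge\frac12\cdot\frac23\cdot\frac1{60}>0.001$. So fatigue rises again before $t_1$.
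\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:timing}]
A log-convex kernel is convex, so (C) holds. On $[0,t_1]$, let $g=\dot I/I\ge0$ and $j=d/c$. From $\dot\varphi=d_0K+K*\dot d$ and $\dot d=gd-j\dot\varphi$,
\[
\dot\varphi+K*(j\dot\varphi)=d_0K+K*(gd).
\]
For $0\le s\le t\le t_1$, let $H(t,s)$ solve the linear Volterra equation
\[
H(t,s)=K(t-s)-\int_s^tK(t-u)j(u)H(u,s)\,du.
\]
By linearity and uniqueness, $\dot\varphi(t)=d_0H(t,0)+\int_0^tH(t,s)g(s)d(s)\,ds$. It suffices to show $H>0$, for which we follow \citet{Friedman63} and \citet{Miller68}. Fix $s$ and put
\[
\zeta(t)=\frac{H(t,s)}{K(t-s)}=1-\int_s^t\frac{K(t-u)}{K(t-s)}j(u)H(u,s)\,du.
\]
By log-convexity, the ratio in the integrand is non-increasing in $t$. So, up to a first zero of $\zeta$, we have $\dot\zeta\ge-K(0)j\zeta$ almost everywhere. Since $\zeta$ is absolutely continuous and $\zeta(s)=1$, it has no zero.
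\end{proof}

\end{document}
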